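# Mixed Likelihood-Free Hypothesis Testing: A Short Proof by Random Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ simulations from each of a background and a signal distribution, one must decide whether $m$ real observations contain at least a fraction $\delta$ of signal. Gerber, Jiang, Polyanskiy and Sun bounded the sample complexity of a kernel test for this problem by computing fifteen variances and covariances and tracking their cancellations. We prove their theorem without this computation. Their statistic is the average, over random splits of the simulations, of an inner product of two independent random measures. Its variance is therefore controlled by three applications of the variance bound for a sample mean. The test, the hypotheses and the rates are unchanged, and the constant is explicit. As in the original proof, small error probabilities are reached by a majority vote. We show that this vote, which the printed statement omits, cannot be dropped.

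## 1 Testing with Simulated Hypotheses

In likelihood-free hypothesis testing (LFHT), two distributions $P_X,P_Y$ are accessible only through $n$ simulated draws each. The task is to tell which of them produced $m$ real observations. Gerber and Polyanskiy [4] showed that, over several nonparametric classes, a larger $m$ compensates for a smaller $n$. Gerber, Jiang, Polyanskiy and Sun [3] extended this trade-off to kernel tests, and to data whose law $P_Z$ is close to a mixture $(1-\nu)P_X+\nu P_Y$. Their mixed problem is

$$H_0:\nu=0\qquad\text{versus}\qquad H_1:\nu\ge\delta. \tag{mLFHT}$$

Their main result, [3, Theorem 3.1], gives sufficient sample sizes in terms of two norms of the spectrum of the kernel. Nearly all of its proof is a variance computation. The computation is long because each simulation enters the statistic twice: once to choose a direction in which $P_X$ and $P_Y$ differ, and once to place a threshold along that direction.

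**Contributions.** We observe that assigning these two roles to disjoint halves of the simulations preserves the mean and can only increase the variance. After this reduction no covariances remain to be computed. The split is used only in the analysis, so the conclusion applies to the original statistic. We state the result as Theorem 3.1 and give the whole proof in Appendix A.

## 2 The Kernel Statistic

### 2.1 Embeddings of Signed Measures

As in [3], we fix a ($\sigma$-finite) base measure $\mu$ on a space $\mathcal X$ and a symmetric positive semidefinite kernel $K\in L^2(\mu\otimes\mu)$. By the Hilbert–Schmidt theorem, $K=\sum_j\lambda_j\,e_j\otimes e_j$ in $L^2(\mu\otimes\mu)$, where the $e_j$ are orthonormal in $L^2(\mu)$ and $\lambda=(\lambda_j)\in\ell^2$ is nonnegative. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

For signed measures $\sigma,\tau$, define

$$\theta_\sigma(x)=\int K(x,y)\,\sigma(dy),\qquad \langle\sigma,\tau\rangle_K=\int\theta_\sigma\,d\tau=\int\theta_\tau\,d\sigma,\qquad \|\sigma\|_K^2=\langle\sigma,\sigma\rangle_K.$$

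The maximum mean discrepancy is $\operatorname{MMD}(P,Q)=\|P-Q\|_K$. We use the spectrum only through the following two facts, in which $\sigma$ has a density in $L^2(\mu)$:

$$\int\|K(x,\cdot)\|_\mu^2\,\mu(dx)=\|\lambda\|_2^2,\qquad\qquad \|\theta_\sigma\|_\mu^2\le\|\lambda\|_\infty\|\sigma\|_K^2. \tag{1}$$

The first is Parseval's identity. With $s_j=\int e_j\,d\sigma$, the second reads $\sum_j\lambda_j^2s_j^2\le\|\lambda\|_\infty\sum_j\lambda_js_j^2$.

### 2.2 The Test

Let $X,Y,Z$ be independent i.i.d. samples of sizes $n,n,m$ from $P_X,P_Y,P_Z$, with $n\ge2$. Write $K_{XY}$ for the average of $K(X_i,Y_j)$ over all pairs $(i,j)$, and define $K_{ZX},K_{ZY}$ likewise. Write $K_{XX},K_{YY}$ for the corresponding averages over pairs with $i\ne j$. For $\pi\in[0,1]$, the test of [3] is $\Psi_\pi=\mathbf 1\{S\ge0\}$, where

$$S=(K_{ZY}-K_{ZX})-(1-\pi)(K_{XY}-K_{XX})-\pi(K_{YY}-K_{XY}). \tag{2}$$

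In the notation of [3, Appendix D.2], $S=T(X,Y,Z)-\gamma(X,Y,\pi)$.

**Majority vote.** For $k\ge1$, form $k$ disjoint batches of sizes $\lfloor n/k\rfloor,\lfloor n/k\rfloor,\lfloor m/k\rfloor$ and run $\Psi_\pi$ on each. The test $\Psi_\pi^{(k)}$ outputs $1$ if at least half of the batches do. In particular, $\Psi_\pi^{(1)}=\Psi_\pi$.

## 3 Sample Complexity

### 3.1 The Upper Bound

Fix $C,\epsilon>0$, $R\ge0$ and $\delta\in(0,1]$. Following [3], we consider the triples $(P_X,P_Y,P_Z)$ for which

1. all three distributions have $\mu$-densities bounded by $C$;
2. $\operatorname{MMD}(P_X,P_Y)\ge\epsilon$;
3. $\operatorname{MMD}(P_Z,(1-\nu)P_X+\nu P_Y)\le R\cdot\operatorname{MMD}(P_X,P_Y)$, where $\nu\in\mathbb R$ minimizes the left-hand side.

The hypothesis $H_0$ consists of those triples with $\nu=0$, and $H_1$ of those with $\nu\ge\delta$. The *total error* of a test $\Psi$ is $\sup_{H_0}\mathbb P(\Psi=1)+\sup_{H_1}\mathbb P(\Psi=0)$. Put

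$$N_1=\frac{C\|\lambda\|_\infty(1+R)^2}{\delta^2\epsilon^2},\qquad\qquad N_2=\frac{C\|\lambda\|_2}{\delta\epsilon^2}.$$

**Theorem 3.1** (Gerber, Jiang, Polyanskiy and Sun). *Let $\alpha\in(0,1/2]$ and $k=\lceil\log_2(1/\alpha)\rceil$. The test $\Psi^{(k)}_{\delta/2}$ has total error at most $\alpha$ whenever*

$$\min\{m,n\}\ge cN_1\log(1/\alpha)\qquad\text{and}\qquad\min\{n,\sqrt{nm}\}\ge cN_2\log(1/\alpha), \tag{3}$$

*where $c$ is a universal constant. One may take $c=3000$.*

### 3.2 On the Form of the Statement

Theorem 3.1 makes explicit two points that are implicit in [3]. The printed theorem names $\Psi_{\delta/2}$, while its proof [3, Appendices C and D] obtains the factor $\log(1/\alpha)$ for a majority vote of copies of $\Psi_{\delta/2}$. It also gives no range for $\alpha$. Our range extends to $\alpha\le\alpha_0$ for any fixed $\alpha_0<1$, by enlarging $c$ and using the case $\alpha=1/2$. The next result, proved in Appendix B, shows that neither qualification can be removed.

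**Proposition 3.2.** *Let $c>0$ be arbitrary.*

*(a) There is an instance with $\alpha\le1/2$ in which (3) holds but $\Psi_{\delta/2}$, run once on all the data, has total error greater than $\alpha$.*

*(b) There is an instance in which (3) holds for all $\alpha$ close enough to $1$, only one batch can be formed, and $\Psi_{\delta/2}$ has total error at least $1$.*

### 3.3 Comparison with Earlier Work

**The original proof.** The argument in [3, Appendix D] begins with six identities for expansions in the eigenbasis. It writes out the five variances and ten covariances of the averages in (2), and sorts the terms by powers of $1/n$ and $1/m$. It then regroups the coefficient of $1/n$ into four families to exhibit cancellations. Our proof replaces all of these steps by displays (4)–(8) below. The cancellations are automatic, because the differences of distributions are never expanded. We keep the two closing steps of [3], Chebyshev's inequality and the vote.

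**Other variance analyses.** We know of no other proof of Theorem 3.1. For $\delta=1$, the $L^2$ version of (2) is analyzed in [4], and Kumar, Pote and Scarlett [8] treat discrete distributions with unequal simulation budgets. Wei, Jalali and Sutherland [11] derive variance formulas for the two-sample MMD estimator from the theory of generalized U-statistics, assuming $\mathbb E K(X_1,X_1)<\infty$. We need neither that theory nor any condition on the diagonal of $K$.

**Sample splitting.** Our tools are classical. Writing a U-statistic as an average over permutations and then using convexity goes back to Hoeffding [5]. Random bipartitions are the standard way to decouple a quadratic form [10, Section 6.1]. The split statistic $W$ below is a three-sample analogue of the cross-MMD of Shekhar, Kim and Ramdas [9], which builds on Kim and Ramdas [6]. Learning a function on one part of the data and comparing its means on the other also underlies the witness test of Kübler et al. [7] and the classifier tests for LFHT of Gerber, Han and Polyanskiy [2]. Those four papers split the data to define new tests. Here the split serves to analyze the unsplit statistic (2).

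## 4 Conclusion

The proof explains the asymmetry between $m$ and $n$. The split statistic pairs a factor with variance of order $1/m+1/n$ with an independent factor that involves no real data and has variance of order $1/n$. Their product contributes $1/(nm)+1/n^2$ and no term in $1/m^2$, which gives the second condition in (3). We have not revisited the separate lower bounds or the experiments of [3].

## Appendix A. Proof of Theorem 3.1

Fix a triple in $H_0\cup H_1$ and let $\pi=\delta/2$. Each of the three densities satisfies $\|p\|_\mu^2\le C$, so (1) applies to their linear combinations. Also, $\mathbb E K(U,V)^2\le C^2\|\lambda\|_2^2$ for any two distinct observations $U,V$, and $K(U,\cdot)\in L^2(\mu)$ almost surely. This justifies the integrals below.

### A.1 Random Splitting

Shuffle $X$ and $Y$ by uniform permutations, independent of each other and of the data. Cut them into first parts $X',Y'$ of size $\lceil n/2\rceil$ and second parts $X'',Y''$ of size $\lfloor n/2\rfloor\ge n/3$. Then $X',X'',Y',Y'',Z$ are independent i.i.d. samples. With hats denoting empirical measures, set

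$$A=\widehat P_Z-(1-\pi)\widehat P_{X'}-\pi\widehat P_{Y'},\qquad B=\widehat P_{Y''}-\widehat P_{X''},\qquad W=\langle A,B\rangle_K.$$

The random measures $A$ and $B$ are independent, with means

$$a=P_Z-(1-\pi)P_X-\pi P_Y,\qquad b=P_Y-P_X.$$

Given the data, an entry of $X'$ and an entry of $X''$ form a uniformly chosen pair $(X_i,X_j)$ with $i\ne j$, and similarly for $Y$. For two different samples, the shuffle gives all pairs equal weight. Comparing with (2), we get $S=\mathbb E[W\mid X,Y,Z]$. Hence

$$\mathbb ES=\mathbb EW=\langle a,b\rangle_K,\qquad\qquad\operatorname{var}S\le\operatorname{var}W. \tag{4}$$

### A.2 The Variance

The average of $f\in L^2(\mu)$ over $\ell$ independent draws from a density bounded by $C$ has variance at most $C\|f\|_\mu^2/\ell$. Adding the variances of independent samples gives

$$\operatorname{var}\int f\,dA\le u\|f\|_\mu^2,\qquad\operatorname{var}\int f\,dB\le v\|f\|_\mu^2,\qquad\text{where }\ u=\frac{3C}{\min\{m,n\}},\quad v=\frac{6C}{n}. \tag{5}$$

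Since $W=\int\theta_B\,dA$ and $\mathbb E[W\mid B]=\int\theta_a\,dB$, applying (5) with $f=\theta_a$ and $f=\theta_B$ yields

$$\operatorname{var}W=\operatorname{var}\mathbb E[W\mid B]+\mathbb E\operatorname{var}(W\mid B)\le v\|\theta_a\|_\mu^2+u\,\mathbb E\|\theta_B\|_\mu^2. \tag{6}$$

Next, $\theta_B(x)=\int K(x,\cdot)\,dB$ has mean $\theta_b(x)$. Applying (5) with $f=K(x,\cdot)$, and then the first fact in (1), yields

$$\mathbb E\|\theta_B\|_\mu^2=\|\theta_b\|_\mu^2+\int\operatorname{var}\theta_B(x)\,\mu(dx)\le\|\theta_b\|_\mu^2+v\|\lambda\|_2^2. \tag{7}$$

Combining (4), (6), (7) and the second fact in (1), we obtain

$$\operatorname{var}S\le\|\lambda\|_\infty\big(v\|a\|_K^2+u\|b\|_K^2\big)+uv\|\lambda\|_2^2. \tag{8}$$

### A.3 The Error of One Test

Let $D=\|b\|_K\ge\epsilon$ and $t=\nu-\delta/2$. Write $a=tb+r$, where $r=P_Z-(1-\nu)P_X-\nu P_Y$. Minimality of $\nu$ gives $\langle r,b\rangle_K=0$, and condition 3 gives $\|r\|_K\le RD$. Therefore

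$$\mathbb ES=tD^2,\qquad\qquad\|a\|_K^2\le(t^2+R^2)D^2.$$

We have $t=-\delta/2$ under $H_0$ and $t\ge\delta/2$ under $H_1$. In both cases an error forces $|S-\mathbb ES|\ge|t|D^2$. By Chebyshev's inequality and (8),

$$\begin{aligned}\mathbb P(\Psi_{\delta/2}\text{ errs})&\le\frac{\|\lambda\|_\infty}{D^2}\Big(v+\frac{u+vR^2}{t^2}\Big)+\frac{uv\|\lambda\|_2^2}{t^2D^4}\\&\le\frac{24N_1}{\min\{m,n\}}+\frac{72N_2^2}{\min\{n^2,nm\}}.\end{aligned} \tag{9}$$

In the last step, $v\le2u$, $t^2\ge\delta^2/4$ and $\delta\le1$ bound the parenthesis by $8u(1+R)^2/\delta^2$.

### A.4 The Vote

By (1), $\epsilon^2\le\|b\|_K^2\le\|\theta_b\|_\mu\|p_Y-p_X\|_\mu\le\|b\|_K\sqrt{2C\|\lambda\|_\infty}$, where we used $(p_Y-p_X)^2\le p_X^2+p_Y^2$ for the densities. Thus $\epsilon^2\le2C\|\lambda\|_\infty$ and $N_1\ge1/2$.

Since $k\le3\log(1/\alpha)$, condition (3) with $c=3000$ gives $\min\{m,n\}\ge1000kN_1\ge500k$ and $\min\{n,\sqrt{nm}\}\ge1000kN_2$. The batch sizes therefore exceed $2$, and rounding reduces them by at most a factor of two. By (9), each batch errs with probability at most $24/500+72/500^2<1/16$.

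The batches are independent, and the vote errs only if some $\lceil k/2\rceil$ of them all err. A union bound gives

$$\mathbb P\big(\Psi^{(k)}_{\delta/2}\text{ errs}\big)\le\binom{k}{\lceil k/2\rceil}16^{-k/2}\le2^{k-1}4^{-k}\le\frac\alpha2.$$

This holds for every triple in $H_0\cup H_1$, so the total error is at most $\alpha$. $\qquad\blacksquare$

## Appendix B. Proof of Proposition 3.2

Both examples use $K(x,y)=xy$ on a finite subset of $\mathbb R$, so the MMD is the distance between means. We take $C=1$ and $R=0$, and let $P_Y$ be the point mass at $1$. Whenever all the $X_i$ vanish, (2) reduces to

$$S=\frac1m\sum_{j=1}^mZ_j-\frac\delta2. \tag{10}$$

**(a)** The obstruction is the familiar one that a sample mean with bounded variance need not have exponentially small tails; see Catoni [1].

For an integer $M\ge2$, let $\mu$ give masses $1,1,M^{-2}$ to the points $0,1,M$. The only nonzero eigenvalue is $\int x^2\,d\mu=2$. With $\epsilon=\delta=1/2$ we have $N_1=32$ and $N_2=16$. So (3) holds for $n=m=M$ and $\alpha=e^{-M/(32c)}$.

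Let $P_X=P_Z$ put mass $M^{-2}$ at $M$ and the rest at $0$. Then $\operatorname{MMD}(P_X,P_Y)=1-1/M\ge\epsilon$, and the triple lies in $H_0$. By (10), the test rejects if all the $X_i$ vanish and $Z_1=M$. This event has probability

$$(1-M^{-2})^M M^{-2}\ge\frac1{2M^2},$$

which exceeds $\alpha$ for large $M$.

**(b)** Let $\mu$ be counting measure on $\{0,1\}$, and take $\epsilon=1/2$, $\delta=1/8$, $n=2$ and $m=1$. Only one batch can be formed, and (3) holds for $\alpha$ close enough to $1$.

By (10), under the null $P_X=P_Z=\operatorname{Ber}(1/2)$ the test rejects with probability at least $1/8$. Under the alternative $P_X=\operatorname{Ber}(0)$, $P_Z=\operatorname{Ber}(1/8)$, it accepts with probability $7/8$. Its total error is therefore at least $1$. $\qquad\blacksquare$
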